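# Distributed Langevin Sampling Remains Accurate Under Adversarial Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a Langevin sampler runs on a parameter server, its gradients are computed from outdated iterates, and the delays may depend on the state and on the data. We determine how much error such delays can cause. The target has dimension $d$, satisfies a log-Sobolev inequality, and has a potential with Lipschitz gradients. Its coordinates are stored in $k$ shards, which an adversary who sees the whole past may delay separately. Let $\delta$ be the largest age of a read, in diffusion time. For unit smoothness and bounded condition number, we prove that the worst-case squared Wasserstein bias is $\Theta(k\delta+d\delta^2)$, whereas the usual perturbation argument gives $O(d\delta)$. The same upper bound holds for Rényi divergences in both directions, up to a logarithm that a short final decay of the step size removes. With consistent reads, the number of updates therefore drops from $\tilde O(d)$ to $\tilde O(\sqrt d)$. We also obtain a last-iterate privacy bound that allows data-dependent delays and does not grow with the running time.

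## I. Introduction

The unadjusted Langevin algorithm adds Gaussian noise to gradient descent. It is a basic method for Bayesian inference and for differentially private learning. Its sequential version converges under isoperimetry and smoothness, without convexity [1], [2]. In several settings it is also known that the discretization errors largely cancel, so that about $\sqrt d$ steps suffice in dimension $d$ [3], [4], [5].

Large models are trained asynchronously. Workers read the parameters, compute gradients, and return them after the parameters have moved [6], [7]. Langevin methods have been run in the same way [8], [9]. The delays are hard to model, because the cost of a gradient may depend on the data and on the point where it is evaluated. The safe model is the adaptive adversary of concurrent computing [10]. For privacy this model is essential, since the timing may itself depend on the secret.

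This raises the question of whether the $\sqrt d$ behavior survives adaptive delays. An iterate of age $\delta$ lies at distance about $\sqrt{d\delta}$ from the current one. Treating its gradient as an arbitrary perturbation gives a divergence of order $d\delta$, and hence order $d$ steps. Sharper analyses use the fact that the Gaussian increment between the old and the new point is centered. An adaptive scheduler chooses the old point after seeing that increment, so the increment is no longer centered. To our knowledge, no bound better than order $d\delta$ was known in this model.

### A. Our Contributions

We answer the question with matching upper and lower bounds. Let $L$ be the smoothness constant, $\kappa$ the condition number, and $k$ the number of separately delayed shards. Put
$$\mathcal E=kL\delta+d(L\delta)^2 .$$

Theorem 1 bounds the normalized squared Wasserstein bias by $O(\kappa\mathcal E)$ for every adaptive scheduler. It gives corresponding Rényi bounds in both directions. It needs neither convexity nor third derivatives, and it does not depend on the number of workers. Corollary 1 derives a privacy guarantee for data-dependent delays.

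Theorem 2 shows that both terms of $\mathcal E$ are necessary, already for a Gaussian target. It also shows that the term $\kappa kL\delta$ is sharp in all of its parameters. Thus the first-order cost of adaptivity is set by the number of shards, and the usual bound $d\delta$ is attained when every coordinate is its own shard.

### B. Related Work

**Asynchronous sampling:** Chen et al. [8] bound the bias and mean squared error of ergodic averages of smooth test functions under stale gradients. The closest work is that of Kungurtsev, Chatterjee and Alistarh [9], who prove convergence in distribution for log-concave targets by controlling the size of the delay error. Asynchronous Gibbs sampling is studied under stochastic delay models in [11], [12]. Adaptive schedulers are analyzed for optimization in [10].

**Bias of Langevin algorithms:** Bounds of first order in the step size under a log-Sobolev inequality appear in [1], [2]. Second-order bounds under additional smoothness appear in [13], [3], [4]. Recent work sharpens the Wasserstein bias for strongly log-concave targets, including with stochastic gradients [5], [14]. These results do not treat adaptive delays. Our auxiliary process follows the coupling by change of measure of [15], as adapted to numerical schemes in [4]. The new ingredient is an estimate that holds for all schedules at once. We derive it from Davies' weighted heat-semigroup bound [16] by chaining.

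**Last-iterate privacy:** Hiding the intermediate iterates improves privacy [17] and can stop the privacy loss from growing [18], [19]. These analyses use fresh gradients. We follow [20] in deducing privacy from two-sided Rényi accuracy, and [21] in comparing neighboring Gibbs distributions.

## II. Problem Formulation and Preliminaries

We wish to sample from
$$\pi(dx)\propto e^{-V(x)}\,dx,\qquad V=\frac1p\sum_{i=1}^pV_i,\qquad x\in\mathbb R^d,$$
where $V_i$ is the loss on the data of worker $i$. Throughout, $c$ and $C$ are positive universal constants that may change from line to line.

### A. Distributed Asynchronous Langevin Algorithm

The coordinates are partitioned into $k$ nonempty shards, and $x^{(j)}$ denotes shard $j$ of $x$. Starting from $x_0\sim\nu_0$, the server performs the updates
$$x_{m+1}=x_m-\frac{h_m}{p}\sum_{i=1}^p\nabla V_i(y_{m,i})+\sqrt{2h_m}\,\xi_m,\qquad y_{m,i}^{(j)}=x^{(j)}_{m-\tau(m,i,j)},\tag{1}$$
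for $m=0,\dots,M-1$. The $\xi_m$ are independent standard Gaussian vectors, and $0\le\tau(m,i,j)\le\min\{m,\bar\tau\}$. The case $k=1$ describes consistent reads, and $k=d$ describes coordinatewise lock-free reads.

A *scheduler* chooses the delays at step $m$ as measurable functions of $x_0,\xi_0,\dots,\xi_{m-1}$ and a random seed. The noise is independent of the pair formed by $x_0$ and the seed. The scheduler may know the losses and the horizon. We write $\nu_M$ for the law of $x_M$.

We consider two step-size rules, where $L$ is the smoothness constant of the losses:
$$\text{constant: } h_m=h,\qquad\qquad \text{tapered: } h_m=h\min\Big\{1,\sqrt{Lh(M-m)}\Big\}.$$
The second rule shortens fewer than $1/(Lh)$ final steps. Set
$$t_m=\sum_{l<m}h_l,\qquad T=t_M,\qquad \delta=(\bar\tau+1)h.$$

Realize the noise as increments of a Brownian motion $B$. Then (1) has a continuous interpolation with $X_{t_m}=x_m$ and
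$$dX_t=\big(-\nabla V(X_t)+F_t\big)dt+\sqrt2\,dB_t,\qquad F_t=\frac1p\sum_{i=1}^p\big(\nabla V_i(X_t)-\nabla V_i(Y_{t,i})\big).\tag{2}$$
Here $Y_{t,i}=y_{m,i}$ for $t\in[t_m,t_{m+1})$. Each shard of $Y_{t,i}$ equals that shard of $X$ at some time in $[(t-\delta)_+,t]$.

### B. Divergences and Standard Tools

We write KL for relative entropy, TV for total variation, and $W_2$ for the quadratic Wasserstein distance. Inside KL, a random variable stands for its law. The Rényi divergence is $R_q(\mu\|\nu)=\frac1{q-1}\log\int(d\mu/d\nu)^q\,d\nu$. It increases with $q$ and dominates KL. We use four known facts.

**(F1)** We have $\mathrm{KL}(\mu\|\nu)=\sup_f\{\mu(f)-\log\nu(e^f)\}$, where $f$ ranges over bounded measurable functions. This is the Donsker–Varadhan formula.

**(F2)** Let $dZ=(a(Z)+b_t)dt+\sqrt2\,dB$, with $a$ Lipschitz and $b$ progressively measurable. Relative to the solution with $b=0$ and the same initial law, the path law of $Z$ has entropy at most $\frac14\mathbb E\int|b_t|^2dt$. This follows from Föllmer's inequality [22] and data processing.

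**(F3)** Suppose $\pi$ satisfies the log-Sobolev inequality
$$\mathrm{Ent}_\pi(g^2)\le\frac2\alpha\int|\nabla g|^2d\pi.\tag{3}$$
Let $P_r$ be the $\pi$-reversible semigroup generated by $\Delta-\nabla V\cdot\nabla$. Then the following hold [23], with $g\ge0$ and norms taken under $\pi$:

- $\alpha W_2^2(\mu,\pi)\le2\,\mathrm{KL}(\mu\|\pi)$ for every $\mu$.
- $\log\pi(e^{f-\pi(f)})\le G^2/(2\alpha)$ for every $G$-Lipschitz $f$.
- $\|P_rg\|_{a'}\le\|g\|_a$ if $1\le a\le a'$ and $a'-1\le e^{2\alpha r}(a-1)$.
- $\|P_rg\|_{a'}\ge\|g\|_a$ if $a'\le a<1$ and $1-a'\le e^{2\alpha r}(1-a)$.

**(F4)** For $q\ge2$, we have $R_q(\mu\|\nu)\le\frac32R_{2q}(\mu\|\zeta)+R_{2q}(\zeta\|\nu)$ for all $\mu,\nu,\zeta$ [24].

## III. Accuracy of the Asynchronous Langevin Algorithm in Nonconvex Sampling

**Assumption 1.**

1. Each $\nabla V_i$ is $L$-Lipschitz.
2. The target satisfies (3) with $0<\alpha\le L$. We set $\kappa=L/\alpha$.
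3. The initialization satisfies $R_2(\nu_0\|\pi)<\infty$.

**Remark 1.** The assumption covers strongly convex potentials and their smooth bounded perturbations. The local losses need not be convex or similar to one another.

The error $F_t$ can have squared norm of order $L^2d\delta$ at all times. Any improvement must therefore come from its direction. For a time interval $I$, define
$$\Lambda(I)=\sup_{|w|=1}\int_I\langle w,F_t\rangle^2dt .$$
By the Cauchy–Schwarz inequality, every scalar function $\theta$ satisfies
$$\Big|\int_I\theta(t)F_t\,dt\Big|^2\le\Lambda(I)\int_I\theta(t)^2dt.\tag{4}$$
The first proposition limits how well a scheduler can align its errors.

**Proposition 1.** *Let $dX_t=\beta_tdt+\sqrt2\,dB_t$ with $\beta$ progressively measurable. Let $I=[a,a+\ell]$, where $0<\delta\le\ell$ and $a\ge2\ell$. Let $g_1,\dots,g_p:\mathbb R^d\to\mathbb R^d$ be $1$-Lipschitz, and put $F_t=\frac1p\sum_i(g_i(X_t)-g_i(Y_{t,i}))$. Suppose that, for $t\in I$, each shard of $Y_{t,i}$ is read from $X$ at a measurably chosen time in $[t-\delta,t]$. Then*
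$$\mathbb E\Lambda(I)\le C\Big(k\delta\ell+d\delta^2+\delta^2\,\mathbb E\int_{a-2\ell}^{a+\ell}|\beta_t|^2dt\Big).$$

The first term is the gain from choosing $k$ read times in a fixed direction. The second is the cost of maximizing over directions, and it does not grow with $\ell$. The read times may even depend on the future.

The second proposition is an entropy form of hypercontractivity. It converts a bound on a drift perturbation into a recursion.

**Proposition 2.** *Under Assumption 1, let $dZ_t=(-\nabla V(Z_t)+b_t)dt+\sqrt2\,dB_t$ with $b$ progressively measurable. For $r>0$ and $\eta\in[0,1]$,*
$$\mathrm{KL}(Z_{s+r}\|\pi)\le\frac{\mathrm{KL}(Z_s\|\pi)}{1+\alpha\eta r}+\frac{1+\eta}4\,\mathbb E\int_s^{s+r}|b_t|^2dt .$$

Applied to $X$ with $b=F$, this gives the usual bias $\kappa dL\delta$. We apply it instead to $X$ minus a weighted integral of its past errors. The drift perturbation of that process is an average of $F$, which Proposition 1 controls.

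**Theorem 1 (Bias bound).** *Let Assumption 1 hold and let $q\ge2$. Suppose $L\delta\le c/\sqrt{q^3\kappa}$ and $\alpha T\ge Cq$. Define*
$$\mathcal B_q=e^{-\alpha T/(16q)}\big(d+R_2(\nu_0\|\pi)\big)+q^2\kappa\,\mathcal E+q\,d(L\delta)^2\log\frac1{L\delta},$$
*where the last term is omitted for tapered steps. Then, for every scheduler,*
$$\max\big\{R_q(\nu_M\|\pi),\,R_q(\pi\|\nu_M)\big\}\le C\mathcal B_q .\tag{5}$$
*Moreover, for both step-size rules,*
$$\alpha W_2^2(\nu_M,\pi)\le Ce^{-\alpha T/32}\big(d+R_2(\nu_0\|\pi)\big)+C\kappa\,\mathcal E.\tag{6}$$

For $\epsilon\le1/2$, take tapered steps and $L\delta=c\min\{\epsilon^2/(\kappa k),\,\epsilon/\sqrt{\kappa d}\}$. Then $R_2(\nu_M\|\pi)\le\epsilon^2$ after
$$M=O\Big((\bar\tau+1)\Big(\frac{\kappa^2k}{\epsilon^2}+\frac{\kappa^{3/2}\sqrt d}{\epsilon}\Big)\log\frac{d+R_2(\nu_0\|\pi)}{\epsilon}\Big)$$
updates. The usual argument requires $\tilde O((\bar\tau+1)\kappa^2d/\epsilon^2)$ updates.

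Because (5) is two-sided, it also compares runs on neighboring datasets.

**Corollary 1 (Privacy).** *Let two datasets give potentials $V,V'$ such that $V-V'$ is $G$-Lipschitz. Run (1) on each, with two arbitrary and possibly different schedulers. Suppose both runs satisfy the conditions of Theorem 1 at order $4q$, with bounds $\mathcal B_{4q}$ and $\mathcal B'_{4q}$, where $q\ge 2$. Then*
$$R_q(\nu_M\|\nu'_M)\le\frac{6qG^2}{\alpha}+C\big(\mathcal B_{4q}+\mathcal B'_{4q}\big).$$

The right side does not increase with $T$. It remains valid for a scheduler that knows the secret and tries to encode it in the output.

## IV. Worst-Case Evaluation

We now compare the bounds with explicit schedulers. In this section $p=1$ and $\nu_0=\pi$. The dimension and the partition into shards are arbitrary.

**Theorem 2 (Lower bounds).** *Let $\bar\tau\ge1$ and $L\delta\le c$.*

*(a) Let $V(x)=L|x|^2/2$ and $LT\ge4$, with either step-size rule. Let $\mu$ be either $\pi$ or the output law of the run without delays. Some scheduler gives*
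$$\min\big\{\mathrm{KL}(\nu_M\|\mu),\,LW_2^2(\nu_M,\mu)\big\}\ge c\,\mathcal E,\qquad \mathrm{TV}(\nu_M,\mu)^2\ge c\min\{1,\mathcal E\}.$$

*(b) For every $\kappa\ge1$, there is a potential satisfying Assumption 1 with the following property. With constant steps and for infinitely many $M$, some scheduler gives*
$$2\,\mathrm{KL}(\nu_M\|\pi)\ge\alpha W_2^2(\nu_M,\pi)\ge c\,\kappa kL\delta .$$

Consider bounded $\kappa$ and tapered steps. By Theorems 1 and 2, the worst-case long-run total variation error tends to zero if and only if
$$L\delta=o\big(\min\{1/k,\,1/\sqrt d\}\big).$$
The term $d(L\delta)^2$ is attained by a deterministic schedule. Hence adaptivity does not change this threshold as long as $k=O(\sqrt d)$. The comparison with the delay-free run also shows that the contribution of $\mathcal E$ to Corollary 1 is necessary, even when $G=0$.

## V. Conclusion

We determined the worst-case bias of the Langevin algorithm under adaptive delays as a function of the dimension, the delay and the number of shards. The same quantity governs what data-dependent timing can reveal through the last iterate. We have not shown that the factor $\kappa$ on the second-order term, the dependence on $q$, or the logarithm for constant steps is necessary. Our analysis also assumes that workers return exact local gradients.

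## Appendix: Proofs of Main Results

### A. Proof of Proposition 1

In this proof, $L^2$ refers to Lebesgue measure on $\mathbb R^d$.

**Step 1: Davies' bound.** For $s\in[0,\infty)^k$, let $\mathsf G_s$ be convolution with the centered Gaussian law whose coordinates are independent with variance $2s_j$ on shard $j$. It is a contraction on $L^2$. For bounded $1$-Lipschitz $\varphi$ and $\theta\in\mathbb R$,
$$\|e^{-\theta\varphi}\mathsf G_se^{\theta\varphi}\|_{L^2\to L^2}\le\exp\big(\theta^2\max_js_j\big).\tag{7}$$
To see this, assume all $s_j>0$, since the general case follows by strong continuity. Let $S$ be the diagonal matrix equal to $s_j$ on shard $j$, and let $f_r=\mathsf G_{rs}f$. Then $\partial_rf_r=\mathrm{div}(S\nabla f_r)$, so
$$\frac d{dr}\int e^{-2\theta\varphi}f_r^2=-2\int e^{-2\theta\varphi}\langle S\nabla f_r,\nabla f_r-2\theta f_r\nabla\varphi\rangle\le2\theta^2\max_js_j\int e^{-2\theta\varphi}f_r^2 .$$
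Integrating over $r\in[0,1]$ gives (7).

**Step 2: one window.** Under $\mathbb E_x$, let $\omega_t=x+\sqrt2B_t$. Fix a window length $b$. For $s\in[0,b]^k$, let $\omega[s]$ be the vector with shards $\omega^{(j)}_{s_j}$. For a functional $\Psi\ge0$ of the path on $[0,b]$, define
$$\mathcal N(\Psi)=\sup\Big\{\int f(x)\,\mathbb E_x[\Psi\,g(\omega_b)]\,dx:\ f,g\ge0,\ \|f\|_2,\|g\|_2\le1\Big\}.$$
This is the $L^2$ norm of the positive operator $g\mapsto\mathbb E_x[\Psi g(\omega_b)]$. It is monotone, and it is subadditive under sums and integrals. Hölder's inequality gives $\mathcal N(\prod_l\Psi_l^{\rho_l})\le\prod_l\mathcal N(\Psi_l)^{\rho_l}$ for positive weights $\rho_l$ that sum to one.

Let $s\le s'$ coordinatewise. The increments $\omega[s]-x$, $\omega[s']-\omega[s]$ and $\omega_b-\omega[s']$ are independent. Hence the operator associated with $\exp(\theta(\varphi(\omega[s'])-\varphi(\omega[s])))$ is
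$$\mathsf G_s\,e^{-\theta\varphi}\,\mathsf G_{s'-s}\,e^{\theta\varphi}\,\mathsf G_{b\mathbf 1-s'}.$$
By (7),
$$\mathcal N\big(e^{\theta(\varphi(\omega[s'])-\varphi(\omega[s]))}\big)\le e^{\theta^2\|s'-s\|_\infty}.\tag{8}$$
Truncation and Fatou's lemma extend (8) to every $1$-Lipschitz $\varphi$.

Define the oscillation over all possible reads,
$$O(\varphi)=\sup_{s,s'\in[0,b]^k}|\varphi(\omega[s])-\varphi(\omega[s'])|.$$
For $s\in[0,b)^k$, round each coordinate down to a multiple of $b2^{-l}$ and call the result $s^l$. Then $s^0=0$, and $s^l$ takes $2^{lk}$ values. Also $s^l$ determines $s^{l-1}$, and $0\le s^l-s^{l-1}\le b2^{-l}$.

Put $\Delta_l=\max_s|\varphi(\omega[s^l])-\varphi(\omega[s^{l-1}])|$. By continuity, $O(\varphi)\le2\sum_{l\ge1}\Delta_l$. By (8) and subadditivity,
$$\mathcal N(e^{\theta\Delta_l})\le2^{lk+1}\exp(\theta^2b2^{-l})\qquad(\theta\ge0).$$
Hölder's inequality with $\rho_l=(\sqrt2-1)2^{-l/2}$ now gives
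$$\log\mathcal N(e^{\theta O(\varphi)})\le\sum_{l\ge1}\Big(\rho_l(lk+1)\log2+\frac{4\theta^2b2^{-l}}{\rho_l}\Big)\le C_0(k+\theta^2b).$$
The same bound is trivial for $\theta<0$. Averaging over $\theta\sim N(0,1/(4C_0b))$ yields
$$\mathcal N\big(e^{c_0O(\varphi)^2/b}\big)\le e^{Ck},\qquad c_0=1/(8C_0).\tag{9}$$

**Step 3: many windows.** Shift time so that $a=2\ell$. Put $N=\lfloor\ell/\delta\rfloor$, $\delta'=\ell/N\in[\delta,2\delta]$ and $b=2\delta'$. For $1\le n\le N$, let $O_n(\varphi)$ be the oscillation on the window
$$[2\ell+(n-2)\delta',\,2\ell+n\delta']\subset[\ell,3\ell].$$
The windows of one parity tile an interval $[r,r']\subset[\ell,3\ell]$. Let $\Sigma$ be the sum of $c_0O_n(\varphi)^2/b$ over these windows.

Let $\psi(y)=e^{-|y-x|^2/(24\ell)}$, and let $\mathsf p_r$ be the density of $\omega_r$. Gaussian integration gives
$$\|\mathsf p_r\|_2\|\psi\|_2=\Big(\frac{3\ell}{2r}\Big)^{d/4},\qquad \mathbb E_x[1/\psi(\omega_{r'})]\le2^{d/2}.$$
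By the Markov property, the operators of consecutive windows compose. Thus (9) gives
$$\mathbb E_x[e^\Sigma\psi(\omega_{r'})]\le e^{CkN}\|\mathsf p_r\|_2\|\psi\|_2 .$$
Apply Cauchy–Schwarz once to remove $\psi$, and once more to combine the two parities. For every $x$ we obtain
$$\mathbb E_x\exp\Big(\frac c\delta\sum_{n=1}^NO_n(\varphi)^2\Big)\le e^{C(kN+d)}.\tag{10}$$

**Step 4: all directions and all schedules.** Define the path functional
$$\Phi_i=\sup_{|w|=1}\sum_{n=1}^NO_n(\langle w,g_i\rangle)^2.$$
The square root of the sum is a seminorm in $w$. Hence $\Phi_i$ is at most four times the maximum over a $\frac12$-net of the sphere, and such a net exists with at most $5^d$ points. Summing (10) over the net gives $\mathbb E_xe^{c\Phi_i/\delta}\le e^{C(kN+d)}$ for every $x$.

By (F1), and (F2) with zero reference drift,
$$\mathbb E\Phi_i(X)\le C\delta\Big(kN+d+\mathbb E\int_0^{3\ell}|\beta_t|^2dt\Big).$$
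If $t$ lies in the second half of window $n$, then $X_t$ and every $Y_{t,i}$ are reads from that window. Jensen's inequality therefore gives $\Lambda(I)\le\frac{\delta'}p\sum_i\Phi_i(X)$, whatever the read times are. Since $N\le\ell/\delta$, the proposition follows. ∎

### B. Proof of Proposition 2

Put $a=1+\eta$, $a'=1+\eta e^{2\alpha r}$ and $A=\frac14\mathbb E\int_s^{s+r}|b_t|^2dt$. For bounded $f$, let $g=e^{f/a}$.

By (F2), the law of $(Z_s,Z_{s+r})$ has entropy at most $A$ relative to $\mathrm{Law}(Z_s)\otimes P_r$. Under the latter law, $g(y)/P_rg(x)$ has mean one. Two applications of (F1) give
$$\mathbb E\log g(Z_{s+r})\le A+\mathbb E\log P_rg(Z_s)\le A+\frac{\mathrm{KL}(Z_s\|\pi)}{a'}+\log\|P_rg\|_{a'} .$$
By (F3), the last term is at most $a^{-1}\log\pi(e^f)$. Multiply by $a$, take the supremum over $f$, and use $a'/a\ge1+\alpha\eta r$. ∎

### C. Proof of Theorem 1

Rescale space by $\sqrt L$ and time by $L$, so that $L=1$ and $\alpha=1/\kappa$. Put
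$$q'=\frac q{q-1},\qquad\eta=\frac1{4q},\qquad\gamma=\frac{\alpha\eta}4 .$$

**Step 1: change of measure and basic estimates.** Let $\mathbb P$ be the law of the run, with the filtration generated by $x_0$, the seed and $B$. Let $\mathbb P'$ have a density with respect to $\mathbb P$ that is bounded above and away from zero.

Martingale representation and Girsanov's theorem give a drift $v$ and a $\mathbb P'$-Brownian motion $B'$ such that $\sqrt2\,dB=v\,dt+\sqrt2\,dB'$ and
$$\mathcal K:=\mathrm{KL}(\mathbb P'\|\mathbb P)=\mathcal K_0+\frac14\mathbb E'\int_0^T|v_t|^2dt .\tag{11}$$
Here $\mathcal K_0$ is the relative entropy of the restrictions to time zero. Until the end of Step 4, all laws are taken under $\mathbb P'$. The drift of $X$ is then $\beta=-\nabla V(X)+F+v$.

We first recall why the score is sub-Gaussian. Smoothness gives $V(x-w)\le V(x)-\langle w,\nabla V(x)\rangle+|w|^2/2$, so $\pi(e^{\langle w,\nabla V\rangle})\le e^{|w|^2/2}$. Averaging over $w\sim N(0,I/2)$ gives $\pi(e^{|\nabla V|^2/4})\le2^{d/2}$. By (F1), every $\mu$ satisfies
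$$\mu(|\nabla V|^2)\le4\,\mathrm{KL}(\mu\|\pi)+2d.\tag{12}$$
The averaged gradient in (1) has norm at most $|\nabla V(x_0)|+\sum_{l\le m}|x_l-x_0|$. Induction on $m$ and (12) therefore show that $\mathbb E'\int_0^T|\beta|^2<\infty$. This justifies the absorptions below.

Next, $|F_t|^2\le\sum_j\sup_{s\in[(t-\delta)_+,t]}|X_t^{(j)}-X_s^{(j)}|^2$. Cauchy–Schwarz for the drift and Doob's inequality for the noise give
$$\mathbb E'\int_a^b|F_t|^2dt\le16d\delta(b-a)+2\delta^2\,\mathbb E'\int_{(a-\delta)_+}^b|\beta_t|^2dt.\tag{13}$$

**Step 2: the auxiliary process.** Choose the integer $N$ so that $s_0=T-N\in[2,3)$. Put $s_n=s_0+n$, $I_0=[0,s_0]$ and $I_n=[s_{n-1},s_n]$. Let $e_t=0$ on $I_0$, and afterwards let
$$\dot e_t=F_t-\lambda_te_t,\qquad Z_t=X_t-e_t .$$
For (6) we take $\lambda\equiv1$. For (5) we take $\lambda_t=1$ before $I_N$ and $\lambda_t=1/(T-t)$ on $I_N$. These definitions are pathwise and do not depend on $\mathbb P'$.

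After $s_0$, the process $Z$ has drift $-\nabla V(Z)+b$, where
$$b=v+\lambda e+\nabla V(Z)-\nabla V(X),\qquad|b-v|\le2\lambda|e|.\tag{14}$$
Define
$$K_n=\mathrm{KL}(Z_{s_n}\|\pi),\qquad Q_n=\mathbb E'|e_{s_n}|^2,$$
$$U_n=\mathbb E'\!\int_{I_n}|\lambda e|^2,\qquad D_n=\mathbb E'\!\int_{I_n}|\beta|^2,\qquad H_n=\mathbb E'\!\int_{I_n}|v|^2,$$
and set $D_{-1}=0$.

On $I_0$ we have $Z=X$. Apply Proposition 2 there with $\eta=0$ and $b=F+v$. Together with (12) and (13), this gives
$$K_0+D_0\le C\big(d+\mathrm{KL}(X_0\|\pi)+H_0+\delta^2D_0\big).$$
By (F1), $\mathrm{KL}(X_0\|\pi)\le2\mathcal K_0+R_2(\nu_0\|\pi)$. Since $\delta$ is small,
$$K_0+D_0\le C\big(d+R_2(\nu_0\|\pi)+\mathcal K_0+H_0/4\big).\tag{15}$$

**Step 3: estimates on each block.** We claim that there are numbers $\Lambda_n\ge0$, for $1\le n\le N$, such that
$$Q_n\le\tfrac13Q_{n-1}+2\Lambda_n,\qquad U_n\le C(Q_{n-1}+\Lambda_n),\tag{16}$$
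$$\Lambda_n\le C\big(\varepsilon_n+\delta^2(D_n+D_{n-1}+D_{n-2})\big).\tag{17}$$
Here $\varepsilon_n=\mathcal E$, with one exception. For constant steps and $\lambda_t=1/(T-t)$, we set $\varepsilon_N=\mathcal E+d\delta^2\log(1/\delta)$.

Suppose first that $\lambda=1$ on $I_n$, and take $\Lambda_n=\mathbb E'\Lambda(I_n)$. By (4),
$$|e_t|\le\exp(-(t-s_{n-1}))\,|e_{s_{n-1}}|+\Lambda(I_n)^{1/2}\qquad(t\in I_n).$$
This gives (16), and Proposition 1 gives (17).

Now suppose that $\lambda_t=1/(T-t)$ on $I_N$. Then
$$\lambda_te_t=e_{T-1}+\int_{T-1}^t\frac{F_s}{T-s}\,ds .$$
Since $F$ is bounded on each path, $e_t\to0$ as $t\to T$. Thus $Z_T=X_T$ and $Q_N=0$.

Let $A_j=[T-2^{1-j},T-2^{-j}]$ for $j\ge1$, and take $\Lambda_N=\sum_j\mathbb E'\Lambda(A_j)$. For $t\in A_j$, inequality (4) gives
$$|\lambda_te_t|\le|e_{T-1}|+\sum_{i\le j}2^{i/2}\Lambda(A_i)^{1/2}.$$
The interval $A_j$ has length $2^{-j}$, so Young's convolution inequality yields
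$$\int_{I_N}|\lambda e|^2\le2|e_{T-1}|^2+2\sum_j\Big(\sum_{i\le j}2^{(i-j)/2}\Lambda(A_i)^{1/2}\Big)^2\le2|e_{T-1}|^2+C\sum_j\Lambda(A_j).$$
This proves (16).

To prove (17), split the indices $j$ into two groups. The intervals with $2^{-j}<\delta$ lie in $[T-2\delta,T]$. Using $\Lambda(A_j)\le\int_{A_j}|F|^2$ and (13), they contribute at most $C\delta^2(d+D_N)$.

For the other intervals we use Proposition 1. Their enlarged intervals $[T-2^{2-j},T-2^{-j}]$ lie in $[T-2,T]$ and cover almost every point at most twice. Their total contribution is at most
$$C\Big(k\delta+d\sum_{j:\,2^{-j}\ge\delta}\delta_j^2+\delta^2(D_N+D_{N-1})\Big),$$
where $\delta_j\le\delta$ is any bound on the age of the reads made in $A_j$. For constant steps, taking $\delta_j=\delta$ proves (17).

For tapered steps, let $t\in[t_m,t_{m+1})$ and $y=h(M-m-1)$. A read at time $t$ has age at most $\delta\min\{1,\sqrt{y+\delta}\}$. Also,
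$$T-t\ge\int_0^y\min\{1,\sqrt s\}\,ds\ge\tfrac23\min\{y,1\}^{3/2}.$$
When $2^{-j}\ge\delta$, we may therefore take $\delta_j=\delta\min\{1,3\cdot2^{-j/3}\}$. Then $\sum_j\delta_j^2\le C\delta^2$, which completes the proof of the claim.

We need two more recursions. Proposition 2, (14) and Young's inequality give
$$K_n\le(1-2\gamma)K_{n-1}+\frac{(1+\eta)^2}4H_n+\frac4\eta U_n .\tag{18}$$
Proposition 2 with $\eta=0$ gives $\mathrm{KL}(Z_t\|\pi)\le K_{n-1}+H_n/2+2U_n$ on $I_n$. Combining this with $|\nabla V(X)|\le|\nabla V(Z)|+|e|$, (12) and (13), we get
$$D_n\le C\big(d+K_{n-1}+H_n+U_n+\delta^2(D_n+D_{n-1})\big).\tag{19}$$

**Step 4: solving the delayed recursion.** Let $\rho_n=(1-\gamma)^{N-n}$, so that $\rho_{n+1}\le\frac43\rho_n$. Write $\bar U=\sum_{n=1}^N\rho_nU_n$, and define $\bar Q,\bar D,\bar H,\bar\Lambda,\bar\varepsilon$ in the same way. Put $\bar K=\sum_{n=1}^N\rho_nK_{n-1}$. Since $\sum_n\rho_n\le1/\gamma=16q\kappa$, we have $q\bar\varepsilon\le16\mathcal B_q$.

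From (16) and $Q_0=0$ we get $\bar Q+\bar U\le C\bar\Lambda$. Sum (17) and (19) with these weights, and substitute the second sum into the first. The terms $C\delta^2\bar D$ and $C\delta^2\bar\Lambda$ can be absorbed. Using $d\delta^2\le\varepsilon_n$, we obtain
$$\bar\Lambda\le C\big(\bar\varepsilon+\delta^2(\bar K+\bar H+\rho_0D_0)\big).\tag{20}$$

Since $\rho_n(1-2\gamma)=\rho_{n-1}-\gamma\rho_n$, the weighted sum of (18) telescopes. Adding $\bar\Lambda$ and using (20),
$$K_N+\bar\Lambda+\gamma\bar K\le\rho_0K_0+\frac{(1+\eta)^2}4\bar H+\frac{C_1}\eta\big(\bar\varepsilon+\delta^2(\bar K+\bar H+\rho_0D_0)\big).$$
The condition on $\delta$ ensures $C_1\delta^2/\eta\le\gamma/2\le\eta/4$. Moreover $(1+\eta)^2+\eta\le1+4\eta\le q'$.

We also have $\rho_0\le Ce^{-\gamma T}$, and $\gamma T=\alpha T/(16q)$ exceeds a large constant. Hence (15) gives
$$\rho_0(K_0+D_0)\le C\mathcal B_q+\mathcal K_0+H_0/4 .$$
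With (11), these estimates yield
$$K_N+\bar\Lambda+\frac\gamma2\bar K\le q'\mathcal K+C\mathcal B_q .\tag{21}$$
Substituting back into (20) gives
$$\bar\Lambda\le C\bar\varepsilon+C\frac{\delta^2}\gamma(\mathcal K+\mathcal B_q).\tag{22}$$

**Step 5: the Wasserstein bound and the first Rényi bound.** Take $\mathbb P'=\mathbb P$, $q=2$ and $\lambda\equiv1$. Then all $\varepsilon_n$ equal $\mathcal E$, so (21) holds without the logarithmic term. By (F3) and $\alpha\le1$,
$$\alpha W_2^2(\nu_M,\pi)\le4K_N+2Q_N\le C(K_N+\bar\Lambda).$$
This proves (6).

From now on use the other choice of $\lambda$, so that $Z_T=X_T$. For bounded $f$, take $d\mathbb P'\propto e^{f(X_T)/q'}d\mathbb P$. By (F1) and (21),
$$q'\log\nu_M(e^{f/q'})=\mathbb E'f(X_T)-q'\mathcal K\le\log\pi(e^f)+C\mathcal B_q .$$
By approximation, $\nu_M(g)\le e^{C\mathcal B_q/q'}\|g\|_{L^{q'}(\pi)}$ for all $g\ge0$. Duality gives
$$R_q(\nu_M\|\pi)=q'\log\|d\nu_M/d\pi\|_{L^q(\pi)}\le C\mathcal B_q .$$

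**Step 6: the reverse Rényi bound.** The condition on $T$ ensures $N\ge2/\gamma$. Let $\Xi$ be the integral of $|\lambda e|^2$ over the last $\lfloor2/\gamma\rfloor$ blocks. Their weights are at least $c$, so $\mathbb E'\Xi\le C\bar\Lambda$.

Take $d\mathbb P'\propto e^{16q^2\min\{\Xi,A\}}d\mathbb P$. Since $q^2\delta^2/\gamma=16q^3\kappa\delta^2$ is small, (22) gives
$$\log\mathbb Ee^{16q^2\min\{\Xi,A\}}\le16q^2\,\mathbb E'\Xi-\mathcal K\le Cq^2\bar\varepsilon+\mathcal B_q .$$
Letting $A\to\infty$,
$$\log\mathbb Ee^{16q^2\Xi}\le Cq\mathcal B_q .\tag{23}$$

Now take $\mathbb P'=\mathbb P$, so that $v=0$. At least $1/(2\gamma)$ indices $n$ satisfy $1/\gamma\le N-n\le2/\gamma$, and each has weight at least $c$ in $\bar K$. By (21), one of them has $K_n\le C\mathcal B_q$. Fix it, and put $S=N-n$ and $\mu=\mathrm{Law}(Z_{s_n})$.

Since $e^{2\alpha S}\ge4q$, the last part of (F3) applies with $a=1/2$, $a'=1-2q$ and $g=d\mu/d\pi$. With Jensen's inequality, it gives
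$$R_{2q}(\pi\|\mu P_S)=-\log\|P_Sg\|_{1-2q}\le-\log\|g\|_{1/2}\le K_n\le C\mathcal B_q .\tag{24}$$

It remains to compare $\mu P_S$ with $\nu_M$. Let
$$\mathcal M=\exp\Big(-\frac1{\sqrt2}\int_{s_n}^T\langle b_t,dB_t\rangle-\frac14\int_{s_n}^T|b_t|^2dt\Big).$$
By (14), $\int_{s_n}^T|b|^2\le4\Xi$, so (23) implies Novikov's condition. Under $\mathcal M\,d\mathbb P$, the process $Z$ is an exact Langevin diffusion on $[s_n,T]$ started from $\mu$. Under this measure, $X_T=Z_T$ has law $\mu P_S$.

Cauchy–Schwarz and the exponential supermartingale inequality give $\mathbb E\mathcal M^{r}\le(\mathbb Ee^{4r^2\Xi})^{1/2}$ for $r\ge1$. By data processing and (23),
$$R_{2q}(\mu P_S\|\nu_M)\le\frac{\log\mathbb E\mathcal M^{2q}}{2q-1}\le C\mathcal B_q .$$
Together with (24) and (F4), this completes the proof of (5). ∎

### D. Proof of Corollary 1

Let $\pi'\propto e^{-V'}$ and $f=V'-V$, so that $d\pi/d\pi'=e^f/\pi'(e^f)$. For $r\ge2$, (F3) and Jensen's inequality give
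$$R_r(\pi\|\pi')\le\frac{r^2G^2}{2\alpha(r-1)}\le\frac{rG^2}\alpha .$$
Two applications of (F4) give
$$R_q(\nu_M\|\nu_M')\le\tfrac32R_{2q}(\nu_M\|\pi)+\tfrac32R_{4q}(\pi\|\pi')+R_{4q}(\pi'\|\nu'_M).$$
Theorem 1 bounds the first and last terms. ∎

### E. Proof of Theorem 2

Mark one coordinate in each shard. In this proof, $x_m$ and $y_m$ denote a single coordinate of the iterate and of the read, and $\|\cdot\|_r$ is the $L^r$ norm of a random variable. Note that $\delta/2\le\bar\tau h\le\delta$.

**Part (a).** Rescale to $L=1$. Let $\mathcal A=\{m:t_m\in[T-3,T-2)\}$. All steps up to the end of $\mathcal A$ have size $h$, and $1/2\le h|\mathcal A|\le2$. Our schedulers use no delay outside $\mathcal A$, and choose $y_m\in\{x_m,x_{m-\bar\tau}\}$ on $\mathcal A$.

Let $z_m$ be the delay-free chain with the same start and the same noise. It is a centered Gaussian with variance $\varsigma_m^2\in[1,1+h]$. The difference $\Delta_m=x_m-z_m$ satisfies
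$$\Delta_{m+1}=(1-h_m)\Delta_m+h_m(x_m-y_m).\tag{25}$$
The quantity $r_m=\max_{l\le m}\|\Delta_l\|_2$ satisfies $r_{m+1}\le r_m+2h(r_m+2)$ on $\mathcal A$, and it is constant elsewhere. Hence $\|x_m\|_2+\|y_m\|_2\le C$.

It follows that, for $0\le m-l\le\bar\tau$, the increment $x_m-x_l$ is within $C\delta$ of its Gaussian part in $L^2$. In particular $\|x_m-x_l\|_2\le C\sqrt\delta$, and (25) gives $\|\Delta_m\|_2\le C\sqrt\delta$.

*The term $k\delta$.* On $\mathcal A$, return for each shard the version whose marked coordinate is smaller. The $k$ marked coordinates are then independent and identically distributed. For each of them, $x_m-y_m=(x_m-x_{m-\bar\tau})_+$ has mean at least $c\sqrt\delta$ on $\mathcal A$.

By (25), $\Delta_M\ge0$ and $\mathbb Ex_M=\mathbb E\Delta_M\ge c\sqrt\delta$. Since $\mu$ is centered, $W_2^2(\nu_M,\mu)\ge ck\delta$.

By the Paley–Zygmund inequality, $\Delta_M\ge c\sqrt\delta$ with probability at least $c$. This remains true if we also require $|z_M|\le C$. Since $\tanh$ is odd and increasing, $\mathbb E\tanh x_M\ge c\sqrt\delta$. Map each marked coordinate $x$ to an independent sign with mean $\tanh x$. Under $\mu$ this gives $k$ fair signs, and under $\nu_M$ it gives $k$ independent signs with a common mean of at least $c\sqrt\delta$. The standard bound for distinguishing biased coins gives $\mathrm{TV}(\nu_M,\mu)\ge c\min\{1,\sqrt{k\delta}\}$.

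*The term $d\delta^2$.* Use delay $\bar\tau$ for every shard throughout $\mathcal A$. The coordinates are then independent centered Gaussians with a common variance $\sigma_m^2$, and
$$\sigma_{m+1}^2-\varsigma_{m+1}^2=(1-h_m)^2(\sigma_m^2-\varsigma_m^2)+2h_m\mathbb E[x_m(x_m-y_m)]+h_m^2\,\mathbb E[y_m^2-x_m^2].$$
The last two terms vanish outside $\mathcal A$.

For $m\in\mathcal A$, we have
$$x_m-y_m=\zeta-h\sum_{l=m-\bar\tau}^{m-1}y_l=\zeta-\bar\tau h\,y_m+O_{L^2}(\delta^{3/2}),$$
where $\zeta\sim N(0,2\bar\tau h)$ is independent of $y_m$. Both $\mathbb Ex_m^2$ and $\mathbb Ey_m^2$ equal $1+O(\sqrt\delta)$. Therefore
$$\mathbb E[x_m(x_m-y_m)]=\mathbb E(x_m-y_m)^2+\mathbb E[y_m(x_m-y_m)]=\bar\tau h+O(\delta^{3/2}).$$
So the last two terms of the recursion sum to at least $h\delta/2$ on $\mathcal A$. This gives $\sigma_M^2\ge\varsigma_M^2+c\delta\ge1+c\delta$.

For either choice of $\mu$, the formula for $W_2$ between isotropic Gaussians gives $W_2^2\ge cd\delta^2$. By [25], centered isotropic Gaussians with variance ratio $\varrho\ge1$ have total variation distance at least $c\min\{1,\sqrt d(\varrho-1)\}$. Hence $\mathrm{TV}\ge c\min\{1,\sqrt d\,\delta\}$.

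Finally, choose the scheduler that corresponds to the larger term of $\mathcal E$. The KL bound follows from (F3), applied to the Gaussian $\mu$.

**Part (b).** For bounded $\kappa$, part (a) suffices. Otherwise rescale to $L=2$ and take the potential $V=\sum_{l=1}^du(x_l)$, a sum over coordinates, where
$$u(x)=\frac{ax^2}2+\cos x,\qquad a=\frac{2e^2}\kappa\le1 .$$
By the Holley–Stroock perturbation lemma and tensorization [23], inequality (3) holds with $\alpha=e^{-2}a$.

For $m\ge\bar\tau$, the scheduler chooses between delays $0$ and $\bar\tau$ in each shard so as to minimize $u'$ at the marked coordinate. That coordinate satisfies
$$x_{m+1}=x_m-hu'(x_m)+hf_m+\sqrt{2h}\,\xi_m,\qquad f_m=\big(u'(x_m)-u'(x_{m-\bar\tau})\big)_+,$$
with $f_m=0$ for $m<\bar\tau$.

Let $A_m=\max_{l\le m}\|ax_l\|_8$. Since $|u''|\le2$, we have $\|f_l\|_8\le C\sqrt\delta+C\delta A_m$ for $l\le m$. Unrolling $x_{m+1}=(1-ah)x_m+h(\sin x_m+f_m)+\sqrt{2h}\,\xi_m$ gives $A_{m+1}\le C+C\delta A_m$. Thus $A_m\le C$ for all $m$.

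Let $\chi$ satisfy $|\chi^{(j)}(x)|\le C(1+|ax|)^{j-1}$ for $1\le j\le4$. Taylor's formula with fourth-order remainder, together with the symmetry of $\xi_m$, gives
$$\mathbb E\chi(x_{m+1})-\mathbb E\chi(x_m)=h\,\mathbb E\big[(\chi''-u'\chi')(x_m)+f_m\chi'(x_m)\big]+O(h^2).$$
Write $\langle\cdot\rangle$ for the expectation averaged over $m<M$. Since $\mathbb E\chi(x_m)$ is bounded in $m$, as $M\to\infty$,
$$\big\langle(\chi''-u'\chi')(x_m)+f_m\chi'(x_m)\big\rangle=O(h)+o(1).\tag{26}$$

First take $\chi=\frac12\cos^2x$, for which $|\chi''-1|+|\chi'|\le3|\cos x|$. By (26) and Cauchy–Schwarz, $\langle\cos^2x_m\rangle\ge c$ for large $M$. Since $u''=a-\cos x$, it follows that $\langle|u''(x_m)|\rangle\ge c$ once $a$ is below a universal constant.

Since $|u'''|\le1$,
$$u'(x_m)-u'(x_{m-\bar\tau})=u''(x_{m-\bar\tau})\,\zeta+O_{L^1}(\delta),$$
where $\zeta\sim N(0,2\bar\tau h)$ is independent of $x_{m-\bar\tau}$. Hence $\langle f_m\rangle\ge c\sqrt\delta$ for large $M$.

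Next take $\chi$ with
$$\chi'(x)=e^{u(x)}\int_x^\infty ay\,e^{-u(y)}dy.$$
This derivative is even and takes values in $[e^{-2},e^2]$. It satisfies $\chi''-u'\chi'=-ax$, and differentiating this identity gives the required bounds on $\chi^{(j)}$. By (26),
$$a\langle x_m\rangle\ge e^{-2}\langle f_m\rangle-Ch-o(1)\ge c\sqrt\delta .$$
Thus $\mathbb Ex_M\ge c\sqrt\delta/a$ for infinitely many $M$, simultaneously for the $k$ identically distributed marked coordinates. Since $\pi$ is centered,
$$\alpha W_2^2(\nu_M,\pi)\ge ck\delta/a\ge c\,\kappa kL\delta .$$
The KL bound follows from (F3). ∎
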